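# A Fisher Information Comparison Principle for Estimation and Exact Variable Selection in Sparse Non-Gaussian Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how optimal performance in a sparse generalized additive model (GAM) depends on the distribution of the response. We consider exponential families with known dispersion and smooth links, a bounded additive predictor, and components of Hölder smoothness $\alpha>1/2$. Suppose that the number of active covariates is bounded, that $\log p=o(n)$, and that the design, fixed or random, has no isolated points. We prove that a response model with strictly larger Fisher information has an optimal probability of exact variable selection that is asymptotically at least as large. This holds under every prior on the parameter space and, in the minimax sense, over every subset of it. No eigenvalue or beta-min condition is needed. The same comparison holds for the estimation risk, with a remainder of smaller order than the usual rate. For both problems, a non-Gaussian GAM therefore lies between two Gaussian regressions on the same design whose variances are arbitrarily close. These conclusions cannot be obtained from Le Cam equivalence: for testing, the comparison can fail once $\log p$ reaches the order $n^{2\alpha/(4\alpha+1)}$.

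*Keywords and phrases: Bayes risk, Fisher information, generalized additive model, non-Gaussian data, variable selection*

## 1 Introduction

### 1.1 Generalized Additive Models

GAMs [8] describe binary, count and positive responses through a sum of univariate covariate effects. Given covariates $x_i\in[0,1]^p$, the responses are independent with densities

$$
\exp\left\{\frac{y_i\theta_i-b(\theta_i)}{\tau}+c(y_i,\tau)\right\},\qquad i=1,\dots,n, \tag{1.1}
$$

where $\tau$ is known. A link function $g$ ties the mean to the covariates:

$$
g(b'(\theta_i))=f(x_i)=\mu+\sum_{j=1}^p f_j(x_{ij}). \tag{1.2}
$$

When $p\gg n$, one assumes that at most $s$ of the $f_j$ are nonzero. The two main tasks are to estimate $f$ and to identify the nonzero components.

Most theory for these tasks assumes Gaussian responses. Bai [1] studied the spike-and-slab group lasso for the whole family (1.1). That paper gives posterior contraction at the Gaussian minimax rate [18]. It also gives selection consistency for bounded $s$ and $\log p=o(n)$, when the signal exceeds that rate. Related results for generalized linear models appear in [9, 15, 16]. All of these are sufficient conditions for particular priors.

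Less is known about the exact limits. Sharp selection thresholds for additive models are available in Gaussian white noise [3]. For independent Gaussian covariates and weak linear signals, Scarlett and Cevher [19] found that one-bit responses cost a factor $\pi/2$ in sample size. This raises a general question: *is a non-Gaussian sparse GAM exactly as hard as a Gaussian one, including the constants, on a general design?*

There are two established routes from Gaussian to non-Gaussian models. The first is asymptotic equivalence in Le Cam's sense. Grama and Nussbaum [6] proved it for exponential family regression on one covariate. Jirak, Meister and Rohde [10] treated additive models with Gaussian errors and moderately many covariates. We show in Theorem 4 that this route cannot cover the range $\log p=o(n)$.

The second route is channel universality [14, 13, 4], which rests on Lindeberg's replacement method [11]. In low-rank matrix problems, it shows that the leading term of the mutual information depends on the noise only through its Fisher information. A leading-order comparison does not, however, determine a probability of exact recovery.

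In this paper, we show that Fisher information orders sparse GAMs for both tasks. Our main result, Theorem 2, concerns exact selection. For bounded $s$, a bounded predictor, $\alpha>1/2$ and designs without isolated points, it applies whenever $\log p=o(n)$. It holds for every prior on the parameter space. Theorem 1 is the corresponding result for estimation. Both bounds are nonasymptotic, and under a restricted eigenvalue condition they allow $s$ to grow.

The proof of Theorem 1 adapts the channel universality argument. Replacing one observation at a time under an ordering of channels goes back to Körner and Marton [12]. Variance bounds for information densities were used by Polyanskiy and Verdú [17] to study codes. To reach exact selection, we combine these ideas with three further steps:

1. an expansion in which all third-order errors are absorbed by the gain in Fisher information;
2. a fourth-moment bound for the posterior within a fixed model;
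3. a pruning of the prior, which makes the posterior entropy of the model bounded while almost preserving the probability of correct selection.

Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

### 1.2 Notation and Preliminaries

The covariate vectors $x_1,\dots,x_n$ are independent, with known laws $P_1,\dots,P_n$. A fixed design is the case in which each $P_i$ is a point mass. We put $\bar P=n^{-1}\sum_iP_i$ and

$$
\|h\|^2=\int h^2\,d\bar P,\qquad \|h\|_n^2=\frac1n\sum_{i=1}^n h(x_i)^2,\qquad \|h\|_\infty=\sup_{x\in\operatorname{supp}\bar P}|h(x)|.
$$

Covering numbers are written $N(\epsilon,\mathcal H,\|\cdot\|)$. The total variation mass of a signed measure $\nu$ is $|\nu|_1$, and KL is the Kullback–Leibler divergence.

We fix $\alpha>1/2$, a radius $L_0>0$ and a compact interval $\Lambda$ of positive length. We take $n,p\ge3$ and $s\ge1$, and write

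$$
d=n^{1/(2\alpha+1)},\qquad \delta_n^2=(d+\log p)/n .
$$

Thus $s\delta_n^2$ is the squared rate in [1]. Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $\alpha$, $L_0$, $\Lambda$ and the response models being compared.

## 2 Sparse GAMs and Their Gaussian Counterparts

Let $\mathcal H$ be the set of functions $f=\mu+\sum_jf_j$ on $[0,1]^p$ with values in $\Lambda$, such that

$$
\int_0^1f_j=0,\qquad \|f_j\|_{C^\alpha}\le L_0,\qquad |S(f)|\le s,\quad\text{where } S(f)=\{j:f_j\neq0\}.
$$

A *response model* $\mathsf M$ is a family (1.1) together with a link. We require $\xi=(g\circ b')^{-1}$ to be infinitely differentiable near $\Lambda$, with $\xi'>0$ and with values in the interior of the natural parameter space. We also require $b''>0$. The Fisher information for the predictor $\eta=f(x)$ is

$$
I(\eta)=\xi'(\eta)^2\,b''(\xi(\eta))/\tau .
$$

Let $\Gamma'=\sqrt I$. The *Gaussian counterpart* of $\mathsf M$ at noise level $\sigma$ is

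$$
y_i=\Gamma(f(x_i))+\sigma z_i,\qquad z_i\sim N(0,1), \tag{2.1}
$$

on the same design. It is itself a response model, with information $I/\sigma^2$.

The design enters our bounds through two numbers. Let $\epsilon_n$ be any number satisfying

$$
\max\{\log n,\ \log N(\epsilon_n,\mathcal H,\|\cdot\|)\}\le n\epsilon_n^2, \tag{2.2}
$$

and define

$$
\omega_n=\sup\{\|f-f'\|_\infty:\ f,f'\in\mathcal H,\ \|f-f'\|\le\epsilon_n\}. \tag{2.3}
$$

Requiring $\omega_n\to0$ is a nonparametric version of requiring the largest leverage to vanish. Either of the following conditions controls $\omega_n$.

**Condition 1** (no isolated points). For every $r>0$ there is $c_r>0$ such that, for all large $n$, all $x\in\operatorname{supp}\bar P$ and all $J\subset\{1,\dots,p\}$ with $|J|\le2s$,

$$
\bar P\{x':\ |x'_j-x_j|\le r\text{ for all }j\in J\}\ge c_r .
$$

**Condition 2** (restricted eigenvalues). For $h=h_0+\sum_jh_j\in\mathcal H-\mathcal H$, let $|h|^2=h_0^2+\sum_j\int_0^1h_j^2$. There is a constant $K$ such that, for all such $h$,

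$$
|h|^2\le K(\|h\|^2+s\delta_n^2),\qquad \|h\|^2\le K(|h|^2+s\delta_n^2).
$$

**Proposition 1.** *In this statement, constants may also depend on the bound on $s$ or on $K$.*

*(a) If $s$ is bounded, then (2.2) holds with $\epsilon_n=C\delta_n$ for every design. If also $\log p=o(n)$ and Condition 1 holds, then $\omega_n\to0$.*

*(b) Under Condition 2, (2.2) holds with $\epsilon_n^2=Cs\delta_n^2$, and $\omega_n\le Cs\,\delta_n^{2\alpha/(2\alpha+1)}$.*

*Proof.* Appendix B.4.

Condition 1 permits strong dependence, and even duplicated covariates. For bounded $s$, it holds for i.i.d. rows whose marginal densities of dimension at most $2s$ are bounded below by a fixed constant. If $\log p=o(n)$, it then also holds for almost every realization, viewed as a fixed design. This follows from Hoeffding's inequality and a union bound over $J$ and over a finite partition into cubes.

## 3 Asymptotic Theory

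We compare two response models $\mathsf M_1$ and $\mathsf M_2$, with informations $I_1$ and $I_2$, on the same design.

**Condition 3.** $I_1(\eta)<I_2(\eta)$ for every $\eta\in\Lambda$.

For $k=1,2$ and a prior $\Pi$ on $\mathcal H$, the Bayes risks under $\mathsf M_k$ are

$$
R_k^{\rm est}=\inf_{\hat f}\int \mathbb E_{k,f}\|\hat f-f\|_n^2\,d\Pi(f),\qquad
R_k^{\rm sel}=\inf_{\hat S}\int \mathbb P_{k,f}\{\hat S\ne S(f)\}\,d\Pi(f).
$$

Randomized rules are allowed. Replacing the integral by a supremum over a set $\mathcal F\subset\mathcal H$ gives the minimax risks, for which we use the same symbols. Both $\Pi$ and $\mathcal F$ may depend on $n$ and on $P_1,\dots,P_n$.

### 3.1 Estimation Risk

**Theorem 1.** *Suppose that Condition 3 holds. For every design, for the Bayes risks under every prior on $\mathcal H$, and for the minimax risks over every $\mathcal F\subset\mathcal H$,*

$$
R_2^{\rm est}\le R_1^{\rm est}+C\epsilon_n^2\,\omega_n^{1/2}.
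$$

*Proof.* Appendix B.1.

The coefficient of $R_1^{\rm est}$ is one. When $\omega_n\to0$, Theorem 1 therefore compares the leading constants of risks of order $\epsilon_n^2$. Under Condition 2, it is enough that $s^2d(d+\log p)=o(n)$. This follows from the growth assumptions of Theorem 2 in [1].

### 3.2 Exact Model Selection

Define

$$
\zeta_n=s^{1+1/\alpha}\,\omega_n^{2-1/\alpha}.
$$

**Theorem 2.** *Suppose that Condition 3 holds. For every design, for the Bayes risks under every prior on $\mathcal H$, and for the minimax risks over every $\mathcal F\subset\mathcal H$,*

$$
R_2^{\rm sel}\le R_1^{\rm sel}+C\zeta_n^{1/11}.
$$

*The remainder tends to zero in either of the following cases:*

*(i) $s$ is bounded, $\log p=o(n)$, and Condition 1 holds;*

*(ii) Condition 2 holds and $s^3\delta_n^{(4\alpha-2)/(2\alpha+1)}\to0$.*

*Proof.* Appendix B.2.

The growth assumptions in (i) cover those of Theorem 3 in [1]. Since $\mathcal F$ is arbitrary, it can encode any signal strength or shape restriction.

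The Bayes rule selects the model with the largest posterior probability. The expected posterior probability of the true model lies between $(1-R^{\rm sel})^2$ and $1-R^{\rm sel}$. Hence, in cases (i) and (ii), posterior model consistency on average over the prior passes from $\mathsf M_1$ to $\mathsf M_2$.

Applying Theorems 1 and 2 in both directions answers the question of Section 1.

**Corollary 1.** *Suppose that $s$ is bounded, $\log p=o(n)$, and Condition 1 holds. Let $R$ denote a Bayes or minimax risk under a response model, and let $R_\sigma$ denote the same risk under (2.1). For fixed $0<\sigma_-<1<\sigma_+$,*

$$
R^{\rm sel}_{\sigma_-}-o(1)\le R^{\rm sel}\le R^{\rm sel}_{\sigma_+}+o(1),\qquad
R^{\rm est}_{\sigma_-}-o(\delta_n^2)\le R^{\rm est}\le R^{\rm est}_{\sigma_+}+o(\delta_n^2),
$$

*uniformly over priors on $\mathcal H$ and subsets of $\mathcal H$. If the functions in $\mathcal F$, or in the support of $\Pi$, converge uniformly to a constant $\mu_0$, then $\Gamma(f)$ in (2.1) may be replaced by $\sqrt{I(\mu_0)}\,f$.*

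*Proof.* The informations satisfy $I/\sigma_+^2<I<I/\sigma_-^2$. For the last assertion, shrink $\Lambda$ to a fixed interval around $\mu_0$ on which $I(\mu_0)/\sigma_+^2<I<I(\mu_0)/\sigma_-^2$. ∎

In this regime, any sharp Gaussian selection threshold that is continuous in the noise level is also the sharp threshold for the GAM. For weak signals, the Gaussian model is the ordinary additive model $y_i=f(x_i)+\text{noise}$, with the following variance.

| Response and link | Gaussian variance $1/I(\mu_0)$ |
|---|---|
| Binary, logit, $\mu_0=0$ | $4$ |
| Binary, probit, $\mu_0=0$ | $\pi/2$ |
| Poisson, log | $e^{-\mu_0}$ |
| Negative binomial of size $r$, log | $e^{-\mu_0}+1/r$ |
| Gamma of shape $r$, log | $1/r$ |

In the last row the information is constant, so the signals need not be weak.

### 3.3 Other Decision Problems

Under a stronger growth restriction, the comparison extends to general functionals of the posterior. Consider a functional of signed measures on $\mathcal H$ of the form

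$$
\Phi(\nu)=\varphi\Big(\int T_1\,d\nu,\dots,\int T_m\,d\nu\Big),
$$

where $m$ is arbitrary, the $T_j$ are bounded and measurable, and $\varphi$ is convex and $C^4$. Call $\Phi$ *$M$-smooth* if

$$
\Big|\frac{d^r}{dt^r}\Phi(\nu+tv)\Big|\le M|v|_1^r\qquad\text{for } r=2,4\text{ and all }\nu,v,t .
$$

**Theorem 3.** *Suppose that Condition 3 holds, and let $\kappa_n=n\epsilon_n^2\omega_n^2$. For every design, every prior $\Pi$ on $\mathcal H$ and every $M$-smooth $\Phi$,*

$$
\mathbb E_2\,\Phi(\Pi(\cdot\mid\text{data}))\ge\mathbb E_1\,\Phi(\Pi(\cdot\mid\text{data}))-CM\kappa_n .
$$

*On each side, the posterior and the marginal law of the data are those of the indicated model. For any measurable loss with values in $[0,1]$ and $m\ge2$ actions, the Bayes and minimax risks satisfy $R_2\le R_1+C(\kappa_n\log^3m)^{1/4}$.*

*Proof.* Appendix B.3.

For $\alpha\ge1$, bounded $s$ and Condition 2, we have $\kappa_n\to0$ whenever $\log p=o(n^{2\alpha/(4\alpha+1)})$. The next theorem shows that this range cannot be enlarged.

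**Theorem 4.** *Let $s=1$, let $0$ be interior to $\Lambda$, and let $\log p=o(n)$. Let $\mathsf M_2$ be logistic regression, and let $\mathsf M_1$ be Gaussian, with any fixed link and any fixed variance. Suppose that*

$$
\liminf_n\ \log p/n^{2\alpha/(4\alpha+1)}>0 .
$$

*Then there are i.i.d. designs satisfying Conditions 1 and 2, and priors on $\mathcal H$, with the following property. The Bayes error for deciding whether $f=0$ tends to $1/2$ under $\mathsf M_2$, but has limit superior less than $1/2$ under $\mathsf M_1$. If $\liminf\log p/\sqrt n>0$, the covariates can be taken independent and uniform.*

*Proof.* Appendix B.3.

On these designs, logistic regression is not Le Cam equivalent to its Gaussian counterpart. It does not even dominate a Gaussian model with an arbitrarily large fixed variance. Corollary 1 nevertheless applies to them.

## 4 Conclusion

We have shown that Fisher information orders the optimal risks of estimation and exact selection in sparse GAMs with a bounded predictor and $\alpha>1/2$. For bounded sparsity and designs without isolated points, this holds throughout the range $\log p=o(n)$. In part of that range, the same ordering is false for testing.

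The results have three limitations. They concern minimax risks and risks averaged over a prior on $\mathcal H$, so they do not describe a given posterior at a fixed truth or address computation. They require an arbitrarily small but fixed gap in information, so they do not resolve the inside of a threshold window. Finally, we do not claim that the growth conditions on $s$ are optimal.

## A Preliminary Results

It suffices to prove the statements about Bayes risks. Indeed, all our experiments are dominated by a probability measure. Randomized rules with finitely many actions form a convex, weakly compact subset of the corresponding $L_2$ space, and so do estimators with values in $\Lambda^n$. Each risk is convex and lower semicontinuous on that set. By the minimax theorem [20], the minimax risk over $\mathcal F$ equals the supremum of the Bayes risks over finitely supported priors on $\mathcal F$.

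Throughout, $a=\frac12\min_\Lambda(I_2-I_1)$ and $N=n\epsilon_n^2$. Since $\mathcal H$ contains the constants in $\Lambda$, we have $cn^{-1/2}\le\omega_n\le C$. In particular, $\omega_n^2\le C\zeta_n$.

### A.1 Interpolating Between Response Models

For a positive function $v$ on $\Lambda$, let $\mathsf G[v]$ be the response $\int^\eta\sqrt v+N(0,1)$. Its information is $v$. We use only functions $v$ for which $\sqrt v$ and its first four derivatives are bounded by $C$.

A *basic channel* is a list of at most four conditionally independent responses of the types $\mathsf M_1$, $\mathsf M_2$ and $\mathsf G[v]$. Lists are joined by $\otimes$, and the empty list is $\varnothing$. A basic channel has a density

$$
q_\eta(y)=\exp\{\langle\theta(\eta),y\rangle-A(\eta)\},
$$

where $\theta$ and $A$ have four bounded derivatives and $\mathbb E_\eta e^{c|y|}\le C$. Consequently,

$$
|\log(q_\eta/q_{\eta'})|\le C|\eta-\eta'|(1+|y|),\qquad \int\sqrt{q_\eta q_{\eta'}}\ge c. \tag{A.1}
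$$

Let $\dot\ell_\eta=\partial_\eta\log q_\eta$. Taylor's theorem gives a constant $c_0>0$ such that

$$
\big\|q_\eta/q_{\eta'}-1-(\eta-\eta')\dot\ell_{\eta'}\big\|_{L_2(q_{\eta'})}\le C(\eta-\eta')^2\qquad\text{if }|\eta-\eta'|\le2c_0. \tag{A.2}
$$

A *channel* chooses one of finitely many basic channels at random, and reports both the choice and the output. Its information function is the average of theirs. A channel is *proper* if, with probability at least $1/2$, its output includes a response from $\mathsf M_1$ or $\mathsf M_2$. In the experiment associated with a channel, we observe each $x_i$ and an independent use of the channel at $\eta=f(x_i)$.

Let $\Psi$ be a functional of probability measures on $\mathcal H$. Define its expected gain from one observation at $x$ by

$$
\mathcal D_{\mathsf C}\Psi(\pi,x)=\mathbb E\,\Psi(\pi(\cdot\mid y))-\Psi(\pi),
$$

where $f\sim\pi$ and $y$ is the output of $\mathsf C$ at $f(x)$. Consider the experiment for the mixture $(1-u)\mathsf C+u\mathsf C'$. Let $\pi_i$ be the posterior given all observations except the $i$th. Then

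$$
\frac{d}{du}\mathbb E\,\Psi(\Pi(\cdot\mid\text{data}))=\sum_{i=1}^n\mathbb E\big[\mathcal D_{\mathsf C'}\Psi(\pi_i,x_i)-\mathcal D_{\mathsf C}\Psi(\pi_i,x_i)\big]. \tag{A.3}
$$

To see this, give observation $i$ its own mixing weight $u_i$. The expectation is affine in $u_i$, with slope equal to the $i$th summand.

### A.2 The Effect of One Observation

Fix $\pi$ and $x$. Let $f\sim\pi$ and $\eta=f(x)$, and put $\bar\eta=\mathbb E\eta$ and $m_k=\mathbb E|\eta-\bar\eta|^k$. Let $\psi$ be either $S(f)$ or $f$ itself, and put

$$
\eta_\psi=\mathbb E[\eta\mid\psi],\qquad\beta=\operatorname{Var}(\eta_\psi).
$$

For a given channel, let $\bar q$ be the marginal density of $y$, and let $q_\psi$ be its conditional density given $\psi$. Write $\imath=\log(q_\psi(y)/\bar q(y))$. Thus $\mathbb E\imath$ is the mutual information between $\psi$ and $y$.

**Lemma A.1** (one observation). *For a channel with information function $I$:*

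*(a) If $\Phi$ is $M$-smooth, there is a number $U\ge0$, not depending on the channel, such that*

$$
\mathcal D\Phi(\pi,x)=\tfrac12I(\bar\eta)U+O\big(\sqrt{UMm_4}+Mm_4\big).
$$

*(b) $\mathbb E\imath=\frac12I(\bar\eta)\beta+O(\sqrt{\beta m_4}+m_4)$.*

*(c) $\mathbb E\imath^2\le C(\beta+m_4)$.*

*Proof.* All three statements are preserved by averaging, so we may take the channel to be basic.

(a) Put $Z=\dot\ell_{\bar\eta}(y)$. Define the signed measures $\Delta=\pi(\cdot\mid y)-\pi$ and $v=(\eta-\bar\eta)\pi$. We first show that

$$
\mathbb E|\Delta-Zv|_1^2\le Cm_4,\qquad \mathbb E|\Delta|_1^4\le Cm_4. \tag{A.4}
$$

Let $r_{\eta,\eta'}=q_\eta-q_{\eta'}-(\eta-\eta')Zq_{\eta'}$. We claim that

$$
\int\frac{r_{\eta,\eta'}^2}{q_\eta+q_{\eta'}}\le C\{(\eta-\bar\eta)^4+(\eta'-\bar\eta)^4\}. \tag{A.5}
$$

If both points are within $c_0$ of $\bar\eta$, this follows from (A.2) and $|\dot\ell_{\eta'}-Z|\le C|\eta'-\bar\eta|(1+|y|)$. Otherwise it holds because the integral is always bounded by $C$.

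The $\pi$-density of $\Delta-Zv$ differs from $\int r_{\eta,\eta'}\,d\pi(f')/\bar q$ by a term that does not depend on $f$. Since $\Delta-Zv$ has total mass zero, the Cauchy–Schwarz inequality gives

$$
|\Delta-Zv|_1^2\le\frac4{\bar q^2}\Big(\iint|r_{\eta,\eta'}|\,d\pi\,d\pi\Big)^2\le\frac8{\bar q}\iint\frac{r_{\eta,\eta'}^2}{q_\eta+q_{\eta'}}\,d\pi\,d\pi .
$$

Integrating against $\bar q$ and using (A.5) proves the first bound in (A.4). Since $|\Delta|_1\le2$, we also have $|\Delta|_1^4\le16|Zv|_1^4+16|\Delta-Zv|_1^2$. This gives the second bound, because $|v|_1^4\le m_4$.

Now let $G(t)=\frac{d^2}{dt^2}\Phi(\pi+t\Delta)$. This function is nonnegative on $\mathbb R$, and $|G''|\le M|\Delta|_1^4$. Hence

$$
0\le G(0)+tG'(0)+\tfrac12t^2M|\Delta|_1^4\qquad\text{for all }t.
$$

This yields Glaeser's inequality [5], $G'(0)^2\le2G(0)M|\Delta|_1^4$. Since $\mathbb E\Delta=0$, Taylor's theorem and (A.4) give

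$$
\mathcal D\Phi=\tfrac12\mathbb EG(0)+O\big(\sqrt{Mm_4\,\mathbb EG(0)}+Mm_4\big).
$$

The Hessian of $\Phi$ at $\pi$ defines a seminorm bounded by $\sqrt M|\cdot|_1$. Let $U$ be the squared seminorm of $v$, so that $U\le Mm_2$. By (A.4) and the triangle inequality,

$$
\sqrt{\mathbb EG(0)}=\sqrt{U\,\mathbb EZ^2}+O(\sqrt{Mm_4}).
$$

Expanding $\eta\mapsto\mathbb E_\eta Z^2$ at $\bar\eta$ gives $\mathbb EZ^2=I(\bar\eta)+O(m_2)$. Since $Um_2\le Mm_4$, part (a) follows.

(b) We first show that

$$
\mathrm{KL}(\bar q\,\|\,q_{\bar\eta})\le Cm_4. \tag{A.6}
$$

Let $\lambda=\pi(|\eta-\bar\eta|>c_0)$, so that $\lambda\le Cm_4$. Let $\pi^0$ be $\pi$ conditioned on the complementary event. Convexity of KL, the bound $\mathrm{KL}\le\chi^2$ and (A.2) give

$$
\mathrm{KL}(\bar q\,\|\,q_{\bar\eta})\le C\lambda+C(1-\lambda)\big\{(\mathbb E_{\pi^0}[\eta-\bar\eta])^2+\mathbb E_{\pi^0}(\eta-\bar\eta)^4\big\}.
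$$

The second term is absent if $\lambda=1$. Because $\eta-\bar\eta$ is bounded and centered under $\pi$, we have $(1-\lambda)|\mathbb E_{\pi^0}[\eta-\bar\eta]|\le C\lambda$. This proves (A.6).

Next, write

$$
\mathbb E\imath=\mathbb E\,\mathrm{KL}(q_\psi\|q_{\eta_\psi})+\mathbb E\int q_\psi\log\frac{q_{\eta_\psi}}{q_{\bar\eta}}-\mathrm{KL}(\bar q\|q_{\bar\eta}).
$$

The first and last terms are $O(m_4)$ by (A.6), which we apply conditionally on $\psi$ for the first. Under $q_\psi$, the mean of $y$ differs from its mean under $q_{\eta_\psi}$ by $O(\operatorname{Var}(\eta\mid\psi))$. The integral in the middle term is therefore

$$
\tfrac12I(\bar\eta)(\eta_\psi-\bar\eta)^2+O\big(|\eta_\psi-\bar\eta|^3+|\eta_\psi-\bar\eta|\operatorname{Var}(\eta\mid\psi)\big).
$$

Taking expectations and applying the Cauchy–Schwarz inequality proves (b).

(c) For $0\le t\le e$, we have $t\log^2t\le C(t\log t-t+1)$. Hence $\mathbb E[\imath^2\mathbb 1\{\imath\le1\}]\le C\,\mathbb E\imath$. By Jensen's inequality,

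$$
\log\frac{q_\psi}{q_{\bar\eta}}\le\mathbb E\Big[\log\frac{q_\eta}{q_{\bar\eta}}\,\Big|\,\psi,y\Big],\qquad
\log\frac{q_{\bar\eta}}{\bar q}\le\int\log\frac{q_{\bar\eta}}{q_{\eta'}}\,d\pi(f').
$$

With (A.1), this gives $\imath_+\le C(1+|y|)\{\mathbb E[|\eta-\bar\eta|\mid\psi,y]+m_1\}$. Thus $\mathbb E[\imath^2\mathbb 1\{\imath>1\}]\le\mathbb E\imath_+^4\le Cm_4$. Together with (b), this proves (c). ∎

### A.3 Posterior Fluctuations

Let $m_{k,i}$ and $\beta_i$ be the quantities of Section A.2 for $(\pi,x)=(\pi_i,x_i)$ and $\psi=S(f)$. Put

$$
V=\sum_i\mathbb E\,m_{2,i},\qquad Q=\sum_i\mathbb E\,m_{4,i},\qquad B=\sum_i\mathbb E\,\beta_i .
$$

Thus $B$ is the part of the posterior variance that is due to uncertainty about the model.

**Lemma A.2** (posterior moments). *For every prior on $\mathcal H$ and every proper channel,*

$$
V\le CN,\qquad Q\le CN\omega_n^2,\qquad Q\le C(\omega_n^2B+\zeta_n).
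$$

*Proof.* **Part I: Restoring the omitted observation.** Let $\pi$ be the full posterior. For every nonnegative measurable function $T(f,f')$,

$$
\mathbb E\iint T\,d\pi_i\,d\pi_i\le C\,\mathbb E\iint T\,d\pi\,d\pi. \tag{A.7}
$$

Indeed, condition on the other observations and on $x_i$. Then $\mathbb E[\pi\otimes\pi]$ has density $\int q_\eta q_{\eta'}/\bar q$ with respect to $\pi_i\otimes\pi_i$. By the Cauchy–Schwarz inequality and (A.1), this density is at least $(\int\sqrt{q_\eta q_{\eta'}})^2\ge c$.

We apply (A.7) with $T=\int\phi(f-f')\,dP_i$ for various $\phi\ge0$, and sum over $i$.

**Part II: Global concentration.** We use the following standard result on estimation by testing [2]. Consider independent observations, and let $H_n$ be the root average squared Hellinger distance. Suppose that the parameter set has an $r$-net with at most $e^{nr^2}$ points, where $nr^2\ge1$. Then some estimator satisfies $\mathbb P_f\{H_n(\hat f,f)>Ctr\}\le e^{-t^2nr^2}$ for all $f$ and all $t\ge1$.

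For a proper channel, $H_n(f,f')\asymp\|f-f'\|$. A posterior draw has the same joint law with the data as the true function. Therefore, with probability at least $1-2n^{-3}$, any two posterior draws satisfy

$$
\|f-f'\|\le C_1\epsilon_n,\qquad\|f-f'\|_\infty\le\omega:=C_1\omega_n. \tag{A.8}
$$

The draws need not be independent. The second bound follows from the first and (2.3), because $\mathcal H-\mathcal H$ is star-shaped about zero.

Jensen's inequality, (A.7) and (A.8) now give $V\le CN$ and $Q\le CN\omega_n^2$. The exceptional event contributes $O(n^{-2})$, which is absorbed.

**Part III: Fluctuations within one model.** Suppose first that $\Pi$ is concentrated on functions with a common value of $S(f)$. For $t\le C$, partition these functions into $N_t$ cells of uniform diameter at most $t$. The entropy bound for Hölder balls allows

$$
\log(2N_t)\le Cs(s/t)^{1/\alpha}.
$$

Take two cells $E$ and $E'$. At each $x$, their values span two intervals. Let $w(x)$ be the distance between these intervals, and put $D(E,E')=n\|w\|^2$. Where $w(x)>0$, let $\eta_E$ and $\eta_{E'}$ be the two nearest endpoints.

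Both $\mathsf M_1$ and $\mathsf M_2$ have monotone likelihood ratios. So, for a response from either model and every $f\in E$,

$$
\mathbb E_{f(x)}\sqrt{q_{\eta_{E'}}/q_{\eta_E}}\le\int\sqrt{q_{\eta_E}q_{\eta_{E'}}}\le1-cw(x)^2 .
$$

The same holds with the cells exchanged. Multiply these ratios over the observations that contain such a response and have $w(x_i)>0$, and compare the product with one. This gives a test $\chi$ whose two errors are at most $e^{-cD(E,E')}$, uniformly over the two cells. Hence

$$
\mathbb E[\pi(E)\pi(E')]\le\mathbb E[\pi(E)\chi+\pi(E')(1-\chi)]\le\{\Pi(E)+\Pi(E')\}e^{-cD(E,E')}.
$$

For the cells of two independent posterior draws $f,f'$, it follows that $\mathbb Ee^{cD}\le2N_t$. Since $w\ge(|f-f'|-2t)_+$, Jensen's inequality gives

$$
n\,\mathbb E\int(|f-f'|-2t)_+^2\,d\bar P\le Cs^{1+1/\alpha}t^{-1/\alpha}.
$$

For every real $z$, we have $\min(|z|,\omega)^4\le48\int_0^\omega(|z|-2t)_+^2\,t\,dt$. Since $\alpha>1/2$, integrating in $t$ and using (A.8) gives

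$$
n\,\mathbb E\int(f-f')^4\,d\bar P\le C\zeta_n .
$$

For a general prior, apply this bound and (A.7) to each conditional prior $\Pi(\cdot\mid S(f))$, and average. With $\eta_i=f(x_i)$, we obtain

$$
\sum_i\mathbb E\big(\eta_i-\mathbb E_{\pi_i}[\eta_i\mid S(f)]\big)^4\le C\zeta_n. \tag{A.9}
$$

**Part IV: Fluctuations between models.** Let $z_i=\mathbb E_{\pi_i}[\eta_i\mid S(f)]-\mathbb E_{\pi_i}\eta_i$. Then $\sum_i\mathbb Ez_i^2=B$, and

$$
z_i^4\le4\omega^2z_i^2+16(|z_i|-\omega)_+^4 .
$$

The last term is a convex function of $z_i$. Moreover, $z_i$ is a conditional expectation of $f(x_i)-f'(x_i)$, for independent draws $f,f'$ from $\pi_i$. By Jensen's inequality, (A.7) and (A.8), the expectations of the last term sum to $O(n^{-2})$. Combining this with (A.9) proves the third bound. ∎

We record two consequences. Suppose that $\mathsf C$ and $\mathsf C'$ are proper, and that the information of $\mathsf C'$ exceeds that of $\mathsf C$ by at least $a$ everywhere. Along the path $(1-u)\mathsf C+u\mathsf C'$, let $H(u)$ be the conditional entropy of $S(f)$ given the data.

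For an $M$-smooth $\Phi$, Lemma A.1(a) bounds each difference in (A.3) from below by

$$
\tfrac a2U-C\sqrt{UMm_{4,i}}-CMm_{4,i}\ \ge\ -CMm_{4,i}.
$$

Therefore

$$
\frac d{du}\mathbb E\,\Phi(\Pi(\cdot\mid\text{data}))\ge-CM\,Q(u). \tag{A.10}
$$

Next, take $\Psi$ to be minus the entropy of $S(f)$. Its gain is $\mathbb E\imath$, so Lemma A.1(b) gives $-H'(u)\ge\frac a4B(u)-CQ(u)$. If $\omega_n$ is below a small constant, the third bound of Lemma A.2 then yields

$$
B(u)\le C\{-H'(u)+C\zeta_n\}. \tag{A.11}
$$

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Fix the prior, and let $\Gamma'=\sqrt{I_2}$. For a channel $\mathsf C$, let $J(\mathsf C)$ be the mutual information between $f$ and the data. Put

$$
\mathcal V(\mathsf C)=\sum_i\mathbb E\operatorname{Var}(f(x_i)\mid\text{data}),\qquad
\mathcal V_\Gamma(\mathsf C)=\sum_i\mathbb E\operatorname{Var}(\Gamma(f(x_i))\mid\text{data}).
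$$

Then $\mathcal V(\mathsf M_k)=nR_k^{\rm est}$. Both quantities are at most $CN$ for proper channels, so we may assume that $t=\omega_n^{1/2}$ is small. Let

$$
\rho=N\omega_n,\qquad \mathsf B_u=(1-u)\varnothing+u\mathsf M_2 .
$$

We use three facts. First, if two proper channels have the same information function, then

$$
|J(\mathsf C)-J(\mathsf C')|\le C(\sqrt{N\cdot N\omega_n^2}+N\omega_n^2)\le C\rho. \tag{B.1}
$$

This follows from (A.3) with $\Psi=\mathrm{KL}(\cdot\,\|\,\Pi)$, Lemma A.1(b) with $\psi=f$, and Lemma A.2.

Second, $I_2(\bar\eta)m_2=\operatorname{Var}\Gamma(\eta)+O(\sqrt{m_2m_4})$, and omitting an observation increases the expected posterior variance. The same three results therefore give $\frac d{du}J(\mathsf B_u)\ge\frac12\mathcal V_\Gamma(\mathsf B_u)-C\rho$ for $u\ge1/2$. Hence

$$
J(\mathsf B_{u+t})-J(\mathsf B_u)\ge\tfrac t2\,\mathcal V_\Gamma(\mathsf B_{u+t})-C\rho. \tag{B.2}
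$$

Third, consider an observation $\sqrt t\,X+N(0,\mathrm{Id})$ of a bounded random vector $X$. The derivative of the mutual information in $t$ is half the minimum mean squared error [7]. Applying this conditionally on the other data gives

$$
\tfrac{ta}2\,\mathcal V(\mathsf C\otimes\mathsf G[ta])\le J(\mathsf C\otimes\mathsf G[ta])-J(\mathsf C)\le\tfrac{ta}2\,\mathcal V(\mathsf C), \tag{B.3}
$$

$$
J(\mathsf C\otimes\mathsf G[tI_2])-J(\mathsf C)\le\tfrac t2\,\mathcal V_\Gamma(\mathsf C). \tag{B.4}
$$

Choose a constant $u_0\in[1/2,1)$ with $u_0I_2-I_1\ge a$. The function $u\mapsto\mathcal V_\Gamma(\mathsf B_u)$ is nonincreasing and at most $CN$ on $[u_0,1]$. So there is $u\in[u_0,1-2t]$ with

$$
\mathcal V_\Gamma(\mathsf B_u)-\mathcal V_\Gamma(\mathsf B_{u+2t})\le CtN. \tag{B.5}
$$

Define

$$
\mathsf A=\mathsf M_1\otimes\mathsf G[uI_2-I_1],\qquad \mathsf D=\mathsf B_u\otimes\mathsf G[ta]\otimes\mathsf G[t(I_2-a)] .
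$$

The channels $\mathsf A$ and $\mathsf B_u$ have the same information. By (B.1) and (B.3),

$$
\mathcal V(\mathsf D)\le\mathcal V(\mathsf B_u\otimes\mathsf G[ta])\le\mathcal V(\mathsf A)+C\rho/t\le\mathcal V(\mathsf M_1)+C\rho/t. \tag{B.6}
$$

It remains to remove the Gaussian observations from $\mathsf D$. This channel has the same information as $\mathsf B_{u+t}$. By (B.2), (B.1) and (B.4),

$$
\mathcal V_\Gamma(\mathsf B_{u+2t})\le\mathcal V_\Gamma(\mathsf D)+C\rho/t .
$$

Since $\rho/t=tN$, (B.5) gives $\mathcal V_\Gamma(\mathsf B_u)-\mathcal V_\Gamma(\mathsf D)\le CtN$.

The data of $\mathsf D$ contain those of $\mathsf B_u$. This difference is therefore the expected squared distance between the two posterior means of $(\Gamma(f(x_i)))_i$. The analogous identity holds for $\mathcal V$. Under either posterior,

$$
|\mathbb E\,\Gamma(\eta)-\Gamma(\mathbb E\eta)|\le C\operatorname{Var}(\eta).
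$$

The expected squares of these variances sum over $i$ to at most $Q\le CN\omega_n^2$. Since $\Gamma'\ge c$, it follows that $\mathcal V(\mathsf B_u)-\mathcal V(\mathsf D)\le CtN$. With (B.6), we obtain

$$
\mathcal V(\mathsf M_2)\le\mathcal V(\mathsf B_u)\le\mathcal V(\mathsf M_1)+CtN .\qquad∎
$$

### B.2 Proof of Theorem 2

By (A.10), (A.11) and Lemma A.2, the cost of changing the response model is governed by $\omega_n^2$ times the posterior entropy of $S(f)$. This entropy can be of order $s\log p$, which is too large. We first remove the part of the prior responsible for it, and show that this part contributes little to the probability of correct selection.

We may assume that $\zeta_n$, and hence $\omega_n$, is below a small constant. Let $\nu$ be a measure on $\mathcal H$ of mass at most one. Define:

- $W(\nu,\mathsf C)$, the mass of $\nu$ times the Bayes probability of correct selection under the normalized prior;
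- $H(\nu,\mathsf C)$, the mass of $\nu$ times the conditional entropy of $S(f)$ under the normalized prior.

Both are zero when $\nu=0$, and $W$ is nondecreasing in $\nu$. In this section, expectations and the quantities $B$ and $Q$ are likewise multiplied by the mass of $\nu$. The bounds of Appendix A remain valid under this convention.

Put $\mathsf C_*=\mathsf M_1\otimes\mathsf G[a]$. Its information is $I_1+a\le I_2-a$.

**Lemma B.1** (pruning the prior). *For every prior $\Pi$ and every $h_*\ge7^4$, there is a measure $\nu\le\Pi$ such that*

$$
H(\nu,\mathsf C_*)\le h_*,\qquad W(\nu,\mathsf C_*)\ge W(\Pi,\mathsf M_1)-Ch_*^{-1/4}.
$$

*Proof.* Let $\mathsf C_u=(1-u)\mathsf M_1+u\mathsf C_*$. Increasing $u$ only adds observations. Hence $W(\nu,\mathsf C_u)$ is nondecreasing in $u$, and $H(\nu,\mathsf C_u)$ is nonincreasing.

**One step.** Suppose that $H(\nu,\mathsf C_u)\le h$, where $h\ge1$ and $u+h^{-1/4}\le1$. Integrating (A.11) shows that some $u'\in[u,u+h^{-1/4}]$ satisfies $B(u')\le Ch^{5/4}$. Work with $\mathsf C_{u'}$.

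Let $F$ be minus the logarithm of the posterior probability of the true model $S(f)$. Let $F_i$ be the same quantity without observation $i$. Then $F_i-F$ is the variable $\imath$ of Lemma A.1 for $(\pi_i,x_i)$.

For fixed $f$, the observations are independent. The Efron–Stein inequality, Lemma A.1(c) and Lemma A.2 give

$$
\int\operatorname{Var}_f(F)\,d\nu(f)\le\sum_i\mathbb E(F-F_i)^2\le C(B+Q)\le Ch^{5/4}. \tag{B.7}
$$

Let $\nu'$ be the restriction of $\nu$ to $\mathcal K=\{f:\mathbb E_fF\le2h^{3/4}\}$. Conditional entropy is the smallest attainable expected logarithmic loss. Using the old posterior as a predictor therefore gives

$$
H(\nu',\mathsf C_{u'})\le\int_{\mathcal K}\mathbb E_fF\,d\nu\le2h^{3/4}. \tag{B.8}
$$

Let $\hat S$ be the Bayes selector for $\nu$. Conditioning on the data shows that the event $\{\hat S=S(f),\ F>h^{3/4}\}$ has mass at most $e^{-h^{3/4}}$. By Chebyshev's inequality and (B.7), the event $\{f\notin\mathcal K,\ F\le h^{3/4}\}$ has mass at most $Ch^{5/4}/h^{3/2}$. Using $\hat S$ as a selector for $\nu'$, we get

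$$
W(\nu',\mathsf C_{u'})\ge W(\nu,\mathsf C_u)-Ch^{-1/4}. \tag{B.9}
$$

**Iteration.** Start with $\nu=\Pi$, $u=0$ and $h_0=s\log(p+1)$. Apply the step repeatedly, with $h_{k+1}=2h_k^{3/4}$, as long as $h_k>h_*$. During these steps $h_{k+1}\le h_k/2$. The procedure therefore stops, and

$$
\sum_{k:\,h_k>h_*}h_k^{-1/4}\le\frac{h_*^{-1/4}}{1-2^{-1/4}}\le7h_*^{-1/4}\le1 .
$$

Thus $u$ never exceeds one, and the losses in (B.9) add up to at most $Ch_*^{-1/4}$. Finally, increase $u$ to one. ∎

*Proof of Theorem 2.* Let $r\ge8$ be an even integer. Take $\nu$ from Lemma B.1 with $h_*=r^4$. For a signed measure $\pi$, put $\pi_S=\pi\{f:S(f)=S\}$ and

$$
\Phi(\pi)=\Big(r^{-r}+\sum_{|S|\le s}\pi_S^{\,r}\Big)^{1/r}.
$$

For a probability measure,

$$
\max_S\pi_S\le\Phi(\pi)\le\frac1r+(\max_S\pi_S)^{1-1/r}\le\max_S\pi_S+\frac2r. \tag{B.10}
$$

By Hölder's inequality and the chain rule, for $k\le4$ the $k$th derivative of the $\ell_r$ norm at $z$ in direction $v$ is at most $Cr^{k-1}\|v\|_r^k/\|z\|_r^{k-1}$ in absolute value. Here $\|z\|_r\ge1/r$. Hence $\Phi$ is $Cr^6$-smooth, whatever the number of models.

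Consider the path from $\mathsf C_*$ to $\mathsf M_2$, with prior $\nu$. Since entropy is nonnegative, (A.11) and Lemma A.2 give

$$
\int_0^1B(u)\,du\le C(r^4+\zeta_n),\qquad\int_0^1Q(u)\,du\le C(\omega_n^2r^4+\zeta_n)\le Cr^4\zeta_n .
$$

By (A.10) and (B.10),

$$
W(\Pi,\mathsf M_2)\ge W(\nu,\mathsf M_2)\ge W(\nu,\mathsf C_*)-\frac2r-Cr^{10}\zeta_n\ge W(\Pi,\mathsf M_1)-\frac Cr-Cr^{10}\zeta_n .
$$

Taking $r\asymp\zeta_n^{-1/11}$ proves the bound. Cases (i) and (ii) follow from Proposition 1. ∎

### B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Integrate (A.10) along the path from $\mathsf M_1$ to $\mathsf M_2$, and use $Q\le CN\omega_n^2=C\kappa_n$. This proves the first assertion.

Let $L_1,\dots,L_m$ be the losses of the $m$ actions. For $t\ge1$, put

$$
\Phi(\nu)=\frac1t\log\sum_{j=1}^m\exp\Big(-t\int L_j\,d\nu\Big).
$$

This functional is within $t^{-1}\log m$ of $-\min_j\int L_j\,d\nu$. Its $k$th derivative in direction $v$ equals $t^{k-1}$ times the $k$th cumulant of a random variable bounded by $|v|_1$. Hence $\Phi$ is $Ct^3$-smooth, and

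$$
R_2\le R_1+t^{-1}\log m+Ct^3\kappa_n .
$$

Take $t=(\log m/\kappa_n)^{1/4}$. If this number is less than one, the assertion is trivial. ∎

*Proof of Theorem 4.* Put $w=(\log p/n)^{1/(2\alpha+1)}$. For the last assertion of the theorem, put $w=1$ instead. Let each row be uniform on $[0,1]^p$ with probability $1-w$, and uniform on $[0,w]^p$ with probability $w$.

For large $n$, the joint density is at least $1/2$ and each univariate density is at most $2$. Since $s=1$, Conditions 1 and 2 hold.

Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. Set

$$
f^{(j)}(x)=A\,\phi(x_j/w),\qquad A^2=\gamma^2\frac{\log p}{nw}.
$$

For a small constant $\gamma\le1$, we have $A\le\gamma w^\alpha$ and $A\to0$. So $f^{(j)}\in\mathcal H$ for large $n$. Let $\Pi$ put mass $1/2$ on $f=0$ and mass $1/(2p)$ on each $f^{(j)}$.

Under logistic regression, the likelihood ratio of $f^{(j)}$ to $0$ is

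$$
\mathcal L_j=\prod_i\{1+(2y_i-1)u_j(x_i)\},\qquad u_j=\tanh(f^{(j)}/2).
$$

Hence $\mathbb E_0\mathcal L_j\mathcal L_k=(1+\int u_ju_k\,d\bar P)^n$. Within either component of the design, the $u_j$ are independent and centered. The integral thus vanishes for $j\ne k$. For $j=k$, it is at most $wA^2/2$. Therefore

$$
\operatorname{Var}_0\Big(\frac1p\sum_j\mathcal L_j\Big)\le p^{-1}e^{nwA^2/2}\le p^{-1/2}\to0,
$$

and the Bayes error tends to $1/2$.

Under the Gaussian model, $y_i\sim N(\xi(f(x_i)),\sigma^2)$. Consider

$$
T=\sum_i\mathbb 1\{x_i\in[0,w]^p\}\,\{(y_i-\xi(0))^2-\sigma^2\}.
$$

Its mean is zero under $f=0$, and at least $cnwA^2$ under each $f^{(j)}$. In both cases its variance is $(2+o(1))\sigma^4nw$. Since $nw\to\infty$, it is asymptotically normal by Lyapunov's theorem.

The squared standardized difference of the means is at least $c(\log p)^2/(nw)$. By assumption, this is bounded away from zero. Thresholding $T$ halfway between the two means therefore gives an average error bounded away from $1/2$. ∎

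### B.4 Proof of Proposition 1

A univariate Hölder ball has uniform metric entropy at most $Cd$ at radius $d^{-\alpha}$, and $d^{-\alpha}\le\delta_n$. Approximate the intercept and every active component to this accuracy. Allowing for all supports gives a net with log-cardinality at most $Cs(d+\log p)=Cns\delta_n^2$.

For bounded $s$, the radius of this net in $\|\cdot\|$ is $O(\delta_n)$ by the triangle inequality. Under Condition 2, the radius is $O(\sqrt s\,\delta_n)$. Since $\log n\le Cd$, both assertions about (2.2) follow.

For bounded $s$, each $h\in\mathcal H-\mathcal H$ depends on at most $2s$ coordinates, and these functions have a common modulus of continuity. Fix $t>0$. By Condition 1, there is $c(t)>0$ such that, for large $n$, $\|h\|_\infty>t$ implies $\bar P(|h|>t/2)\ge c(t)$. Since $\epsilon_n\to0$, this gives $\omega_n\to0$.

Finally, every component of $h\in\mathcal H-\mathcal H$ satisfies the interpolation inequality

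$$
\sup_{[0,1]}|h_j|\le C\Big(\int_0^1h_j^2\Big)^{\alpha/(2\alpha+1)},
$$

and so does the intercept. At most $2s+1$ of these terms are nonzero, so concavity gives $\|h\|_\infty\le Cs(|h|^2/s)^{\alpha/(2\alpha+1)}$. Under Condition 2, $\|h\|\le\epsilon_n$ implies $|h|^2\le Cs\delta_n^2$. This proves the bound on $\omega_n$ in (b). ∎
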